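\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\CTW}{\mathrm{CTW}}
\allowdisplaybreaks

\title{The Optimal Depth of Transformers for Bayesian In-Context Learning of Variable-Order Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many layers a causal transformer needs to compute context-tree weighting (CTW), the Bayesian optimal in-context predictor for variable-order Markov chains. For chains of maximum order $D$, Zhou, Tian, and Diggavi gave a construction with $D+2$ layers. Let $N$ be the context window size, $A$ the fixed alphabet size, and $M=\min\{N,A^D\}$. For every $k\ge2$, we construct a transformer with $\lceil\log_k M\rceil+6$ layers, $O(kD)$ heads, and embedding dimension $O(kD)$. We also prove an unconditional converse. If attention delivers $B$ bits to each position in each layer, then $\Theta(1+\log M/\log B)$ layers are necessary and sufficient to match CTW within $1/N$ on every sequence, once $B$ exceeds a fixed polynomial in $D$ and $\log N$. In particular, for $N=2^{\Theta(D)}$ and polynomial width, the optimal depth is $\Theta(D/\log D)$. The converse rests on a general lower bound for $L$-layer causal transformers in which the exponent of the prompt length is $1/(L+1)$, compared with $2^{-4L}$ in earlier work.
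\end{abstract}

\section{INTRODUCTION}

Markov sources are a useful testbed for in-context learning (ICL), because their optimal predictors are known exactly. For chains of fixed order, the predictor needs the counts of one suffix, and two or three layers suffice at any order \citep{edelman,rajaraman,ekbote}. For variable-order Markov chains (VOMCs), the learner must also infer which suffix matters. The Bayesian solution is the context-tree weighting (CTW) algorithm \citep{willems,konto}, a recursion over all the suffixes observed so far.

\citet{zhou} showed that a transformer with $D+2$ layers can implement CTW for VOMCs of maximum order $D$. Their construction spends one layer on each level of the context tree. They also noted that two layers suffice with about $A^D$ heads, where $A$ is the alphabet size. To our knowledge, these remain the best constructions. They leave open whether a network of moderate width can be much shallower, and in particular whether constant depth suffices, as it does for fixed-order chains.

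We answer both questions. Our construction processes the nodes of the context tree in order of the number of distinct contexts below them. Each layer multiplies the size of the subtrees that have been evaluated by $k$, however tall they are. With $k=2$, the heads and the embedding dimension have the same order in $D$ as in \citet{zhou}, and the depth is at most $\log_2N+7$ for a window of size $N$, whatever $D$ is. With $k=D$, the depth is $O(D/\log D)$, whatever $N$ is.

This tradeoff is optimal up to a constant factor. The obstacle is the causal mask: a long early part of the prompt cannot see a short later part, and the later part cannot copy the earlier one. \citet{chen} used this asymmetry to prove the first unconditional lower bound for multilayer decoders, which applies up to depth about $\log\log N$. We give a different argument that reaches depth $\log N/\log\log N$, and we show that CTW contains the function to which it applies.

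\paragraph{Main Contributions.} Write $M=\min\{N,A^D\}$.
\begin{enumerate}
\item We implement CTW with $\lceil\log_kM\rceil+6$ layers, $O(kAD)$ heads, and logarithmic precision (Theorem~\ref{thm:upper}).
\item We prove a converse that allows arbitrary real weights, positional embeddings, and feed-forward (FF) layers (Theorem~\ref{thm:lower}). Together, the two bounds determine the optimal depth (Corollary~\ref{cor:tight}).
\item We give an explicit function of $n$ tokens that $L+1$ layers compute with $O(\log n)$ bits of attention output per position and layer, while $L$ layers need $\Omega(n^{1/(L+1)}/(L^7\log n))$ bits (Theorem~\ref{thm:tree}).
\end{enumerate}

\textbf{Notation:} We write $[F]=\{1,\dots,F\}$, $()$ for the empty string, $\I$ for an indicator, and $\log$ for $\log_2$. The alphabet $\cA$ has $A\ge2$ symbols, two of which are called $0$ and $1$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O,\Omega,\Theta,\asymp$ depend only on $A$ and the prior parameters $\lambda,\alpha$. Throughout, $D,L\ge1$, $N\ge2$, and $0<\varepsilon<1$.

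\section{PRELIMINARIES}

\paragraph{Contexts and Counts.} A prompt is a sequence $x_{1-D}^n$ with $1\le n\le N$, whose first $D$ symbols form the initial context. A \emph{node} is a string $s$ of length at most $D$, read backward in time. If $|s|<D$, its children are $sa$, $a\in\cA$. Put $s_{j,l}=x_{j-1}x_{j-2}\cdots x_{j-l}$. Position $j\ge1$ \emph{visits} the nodes $s_{j,0},\dots,s_{j,D}$, which form its \emph{path}, and $s_{j,D}$ is its \emph{context}. The count $\mathbf n_{i,s}(a)$ is the number of visitors $j\le i$ of $s$ with $x_j=a$.

\paragraph{The Bayesian CTW Algorithm.} Fix $\lambda\in(0,1)$ and $\alpha\in(0,\infty)^{\cA}$, and let $|\cdot|$ denote the sum of a vector's entries. Under the prior, each node of depth less than $D$ stops branching with probability $\lambda$, and the leaves carry independent $\mathrm{Dirichlet}(\alpha)$ next-symbol distributions. Define
\begin{align}
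p^e_{i,s}&=\frac{\Gamma(|\alpha|)}{\Gamma(|\alpha|+|\mathbf n_{i,s}|)}\prod_{a\in\cA}\frac{\Gamma(\alpha(a)+\mathbf n_{i,s}(a))}{\Gamma(\alpha(a))},\notag\\
p^w_{i,s}&=\begin{cases}p^e_{i,s},&|s|=D,\\ \lambda p^e_{i,s}+(1-\lambda)\prod_{a}p^w_{i,sa},&|s|<D.\end{cases}\label{eq:ctw}
\end{align}
Then $p^w_{n,()}$ is the marginal probability of $x_1^n$ given the initial context \citep[Theorem 3.1]{konto}. The optimal prediction $P_{\CTW}(a\mid x_{1-D}^n)$ is therefore $p^w_{n+1,()}/p^w_{n,()}$, evaluated at $x_{n+1}=a$.

At a fixed time $n$, put $r(s)=p^w_{n,s}/p^e_{n,s}$. For $|s|<D$,
\begin{equation}\label{eq:ratio}
r(s)=\lambda+(1-\lambda)\kappa(s)\prod_a r(sa),\qquad \kappa(s):=\frac{\prod_ap^e_{n,sa}}{p^e_{n,s}}.
\end{equation}
Thus $r\ge\lambda$ everywhere. By induction from depth $D$, $r(s)=1$ whenever all visitors of $s$ share one context, or $s$ has no visitors.

Let $\mathbf p_s=(\alpha+\mathbf n_{n,s})/(|\alpha|+|\mathbf n_{n,s}|)$ and $s_l=s_{n+1,l}$. Let $P_l(a)$ be the value of $p^w_{n+1,s_l}/p^w_{n,s_l}$ when $x_{n+1}=a$. The new symbol multiplies $p^e$ at $s_l$ by $\mathbf p_{s_l}(a)$ and affects only one child of $s_l$. Hence
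\begin{equation}\label{eq:predict}
P_D=\mathbf p_{s_D},\qquad P_l=\frac{\lambda}{r(s_l)}\,\mathbf p_{s_l}+\Big(1-\frac{\lambda}{r(s_l)}\Big)P_{l+1},\qquad P_{\CTW}=P_0 .
\end{equation}
This is a recursive form of the blending formula of \citet[Theorem 2]{zhou}.

\paragraph{The Transformer Architecture.} The state $h_i^{(1)}\in\mathbb R^E$ is a function of $(x_i,i)$. A head in layer $\ell$ outputs the average of $W_Vh_j^{(\ell)}$ over $j\le i$, with weights proportional to $\exp\langle W_Qh_i^{(\ell)},W_Kh_j^{(\ell)}\rangle$. Each output coordinate is then quantized to $b\ge1$ bits, by any nondecreasing map with at most $2^b$ values. The next state $h_i^{(\ell+1)}$ is a function of $h_i^{(\ell)}$ and the quantized outputs at position $i$. After $L$ layers, a linear map and a softmax turn $h_n^{(L+1)}$ into a prediction $\hat P$.

The \emph{bandwidth} $B\ge1$ is $b$ times the largest total number of head output coordinates in a layer. It is the product of heads, head dimension, and precision used by \citet{chen}. Some such measure is needed, since otherwise one head could pack the whole prompt into a single real number. A transformer is \emph{$\varepsilon$-accurate} if
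\[
\big|\ln\hat P(a\mid x_{1-D}^n)-\ln P_{\CTW}(a\mid x_{1-D}^n)\big|\le\varepsilon\quad\text{for every prompt and every }a\in\cA.
\]
With $\varepsilon=1/N$, its cumulative loss over the window is within one nat of that of CTW.

Our converse allows arbitrary state updates. Our construction uses residual connections and FF layers with one hidden ReLU layer. As in \citet{zhou}, we do not bound the hidden width of the FF layers.

\section{THE DEPTH OF IN-CONTEXT LEARNING OF VOMCS}

\paragraph{Logarithmic Depth Suffices.} The first result replaces the depth $D+2$ by a tradeoff.

\begin{theorem}\label{thm:upper}
For every integer $k\ge2$, there is an $\varepsilon$-accurate transformer with
\[
\big\lceil\log_k\min\{N,A^D\}\big\rceil+6
\]
layers. It has $O(kAD)$ heads per layer, and its embedding dimension and number of head output coordinates are $O(kA^2D)$, with absolute constants. Its precision is $b=O(\log(ND/\varepsilon))$.
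\end{theorem}

In the hard-attention limit without quantization, which is the setting of \citet{zhou}, the same construction gives CTW exactly. The proof is in Appendix~\ref{app:upper}.

\paragraph{Insufficiency of Shallower Networks.} The second result is the converse.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that every $\varepsilon$-accurate transformer with $L$ layers has bandwidth
\[
B\ge\frac{c\,R^{1/(L+1)}}{D^{11}},\qquad\text{where } R=\min\{N/D^2,\ 2^{cD},\ \varepsilon^{-c}\}.
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
There is a constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] If $\varepsilon=1/N$ and $B\ge C(D\log(ND))^2$, then the least depth of an $\varepsilon$-accurate transformer with bandwidth at most $B$ is
\[
\Theta\Big(1+\frac{\log\min\{N,A^D\}}{\log B}\Big).
\]
\item[(b)] If $D\ge C\log N$, $\varepsilon=N^{-C}$, and $L\ge7$, then the least bandwidth of an $\varepsilon$-accurate $L$-layer transformer is $\Omega(D^{-12}N^{1/(L+1)})$ and $O(D^2N^{1/(L-6)})$.
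\end{enumerate}
\end{corollary}

For example, when $N=2^{\Theta(D)}$ and $B=D^5$, the optimal depth is $\Theta(D/\log D)$, and any constant depth requires bandwidth $2^{\Omega(D)}$. This separates VOMCs from fixed-order chains. The proofs are completed in Appendix~\ref{app:finish}.

\section{CONSTRUCTION AND CONVERSE}

\subsection{Transformer Construction by Subtree Size}

The \emph{size} $\sigma_i(s)$ of a node is the number of distinct contexts among its visitors $j\le i$. It is at most $M$, and for $|s|<D$ it is the sum of the sizes of the children. The construction proceeds in stages. After stage $t$, each position $i$ knows $\ln p^w_{i,s}$ at every node on its path with $\sigma_i(s)\le k^t$.

In stage $t$, call a node \emph{heavy} if its size exceeds $k^{t-1}$, and \emph{light} otherwise. A subtree of size at most $k^t$ has at most $kD$ heavy nodes. The value of each light child of these nodes is held by its last visitor, because the value has not changed since that visit. One attention layer can fetch all of these values, and the FF layer can then apply \eqref{eq:ctw} to the heavy nodes. Fetching from the last visitor is the mechanism that \citet{zhou} use for siblings.

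The difficulty is that a position must first learn which nodes are heavy, and they need not lie on its path. We use the positions at which nodes become heavy. These positions can recognize and number themselves using only their past, so later positions can retrieve them by number. This step does not involve $p^w$, and it runs in parallel with earlier stages.

\subsection{A Lower Bound for Causal Attention}

Fix an integer $F\ge2$ and real numbers $\theta_1,\dots,\theta_{L+1}$. For tables $z_j:[F]^j\to\{0,1\}$, define the weighted tree sum
\begin{equation}\label{eq:Y}
Y(z)=\sum_{w\in[F]^{L+1}}\ \prod_{j=1}^{L+1}\big(\theta_j+z_j(w_1\cdots w_j)\big).
\end{equation}
A \emph{$Q$-encoding} of $z$ is a token sequence $X_{L+1}X_L\cdots X_1X_0$ made of nonempty blocks of fixed lengths. Block $X_j$ depends only on $z_j$, block $X_0$ is constant, and $|X_j|\le QF^j$ for $0\le j\le L$. Thus the leaves of the tree come first.

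\begin{theorem}\label{thm:tree}
Suppose an $L$-layer transformer with bandwidth $B$ reads a $Q$-encoding of $z$, and some function of its final state at the last position is within $1$ of $Y(z)$ for every $z$. Then
\[
F\le2^{19}L^8QB\ln F.
\]
\end{theorem}

With one token per bit, $Q=1$ and the length is $n=\Theta(F^{L+1})$, so $B=\Omega(n^{1/(L+1)}/(L^7\log n))$. If all $\theta_j=0$, then $L+1$ layers compute $Y$ level by level, using one $O(\log n)$-bit head that averages over the children of each token. For comparison, \citet[Theorem 1.1]{chen} prove $B>n^{2^{-4L}}$ for sequential function composition.

The proof, in Appendix~\ref{app:tree}, bounds the correlation between what the last block can learn and $\exp(2\pi\mathrm{i}Y/q)$ for a small prime $q$. Each application of H\"older's inequality removes one block and one layer.

\subsection{Embedding the Tree Sum in CTW}

By \eqref{eq:ratio}, the derivative of $\ln r(s)$ with respect to $\ln r(sa)$ is $1-\lambda/r(s)$. Small changes deep in the tree therefore reach the top as a sum of products along paths, which has the form \eqref{eq:Y}. Later parts of the prompt can set the factors in these products by supplying more or less evidence for branching.

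\begin{theorem}\label{thm:embed}
There is $C\ge1$ with the following property. Let $g\ge1$ be an integer, $F=2^g$, and $H=(L+1)(g+1)-1$. Suppose $D\ge CH$ and $N\ge CD^22^H$. Then there are $\theta_1,\dots,\theta_{L+1}$ and a $Q$-encoding of $z$ as a prompt $X(z)$, with $Q\le CD^2$, such that any number within $2^{-CH}$ of $P_{\CTW}(0\mid X(z))$ determines $Y(z)$ to within $1$.
\end{theorem}

The proof is in Appendix~\ref{app:embed}. It uses only two symbols and applies to every choice of $\lambda$ and $\alpha$.

\section{CONCLUSION}

The depth needed for Bayesian prediction of VOMCs is governed by the logarithm of the number of distinct contexts, divided by the logarithm of the bandwidth. Our converse concerns accuracy on every sequence, and it gives no growing bound when $\varepsilon$ is constant. It is therefore consistent with the good average loss of the trained two-layer networks in \citet{zhou}. The depth needed for constant error, or for small expected excess loss under the prior, remains open.

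\appendix

\section{Related Work}

The closest work is \citet{zhou}, from which we take the problem, the context-extension layer, and retrieval from the last visitor. Among later studies, \citet{dangelo} show that two-layer induction circuits can interpolate $n$-gram estimates, and \citet{feder} compare trained transformers with Bayesian predictors on structured Markov sources. Neither addresses the depth needed to compute the CTW mixture.

Evaluating a tree in logarithmic parallel time is classical, and the use of subtree sizes goes back to \citet{brent}; see also \citet{miller}. Parallel tree algorithms have been implemented in transformers for other tasks \citep{jerad,wucai}. In our setting the tree is given only implicitly by the data, it changes at every position, and all of its versions must be evaluated under a causal mask. Counting with an anchor token follows \citet{weiss}.

\citet{sanford} prove logarithmic depth lower bounds under a conjecture on massively parallel computation. \citet{yang} prove a depth hierarchy at fixed precision. The unconditional method of \citet{chen} has been used by \citet{ye} and \citet{arun}. We borrow from \citet{chen} the arrangement of the input in shrinking blocks, and the observation that earlier blocks cannot remember later queries. In place of their indistinguishable decompositions, we use an iterated moment inequality in the manner of \citet{bns}. Giving one tree level to each party is familiar from pointer jumping \citep{viola}.

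\section{Proofs of the Theorems}

\subsection{Construction of the Transformer: Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $T=\lceil\log_kM\rceil$, and let $\eta$ be the largest power of two with
\[
\eta\le\min\Big\{\frac{\varepsilon}{D(T+1)N},\ \frac1{4(N+1)^2}\Big\}.
\]
Since $1\ge p^w_{i,s}\ge\lambda\big(\min_a\alpha(a)/(N+|\alpha|)\big)^N$, every number transmitted below has magnitude $O(D+N\log N)$. The quantizer rounds to the nearest multiple of $\eta$ in this range, so $b=O(\log(ND/\varepsilon))$.

Head outputs are added to empty scratch coordinates. There are finitely many prompts, and a ReLU network with one hidden layer can interpolate any function on a finite set. Each FF layer can therefore perform any local update exactly and clear the scratch coordinates.

\subsubsection{Context extension and attention primitives}

The embedding contains the one-hot vector of $x_i$, the numbers $i,i^2$, and the flags $\I_{i<0},\I_{i=0},\I_{i>0}$. Let $\Lambda$ be large. In layer 1, head $l\in[D]$ uses the score $-\Lambda(i-l-j)^2$ to copy $x_{i-l}$. Each position $i\ge1$ then knows $s_{i,D}$ and $s_{i+1,D}$. From now on, the positions $j\le0$ keep only their flags.

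\begin{lemma}\label{lem:heads}
Let $\Delta(i,j)$ be a bilinear function of the states at $i$ and $j$ that is a nonnegative integer for $1\le j\le i$ and zero for $j\le0$. Call $j\in[i]$ a match if $\Delta(i,j)=0$. One head can give each position $i\ge1$ any one of the following:
\begin{enumerate}
\item[(a)] the number of matches;
\item[(b)] specified multiples of $\eta$ stored at the last match, or a report that there is no match;
\item[(c)] the index of the first match, provided there is one.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $j^+=\max\{j,0\}$ and let $\Lambda\to\infty$. For (a), use the score $-\Lambda(\Delta+\I_{j<0})$ and the value $\I_{j=0}$. With $y$ matches, the output tends to $1/(y+1)$. For (b), use the score $-\Lambda(\Delta+\I_{j<0}-j^+/(2N))$. Its unique maximizer is the last match, or $0$ if there is none. Including $\I_{j=0}$ in the value distinguishes the two cases. For (c), use the score $-\Lambda(\Delta+\I_{j\le0}+j^+/(2N))$ and the value $j^+$.

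A finite $\Lambda$ brings all outputs within $\eta/4$ of their limits. Rounding then makes (b) and (c) exact. In (a), the possible limits are more than $4\eta$ apart, so $y$ can be recovered.
\end{proof}

Equality of two stored integers can be tested by their squared difference, which is bilinear once their squares are also stored. Equality of two one-hot encoded strings can be tested by their Hamming distance. Adding such terms tests a conjunction. Constant terms use the flags $\I_{i>0}$ and $\I_{j>0}$.

\subsubsection{Statistics collection layers}

Let $\id(s)$ be the first visitor of $s$. A visited node is determined by its depth and its $\id$. In layer 2, position $i$ obtains $\mathbf n_{i,s}$ and $\id(s)$ for every $s$ on its path, by Lemma~\ref{lem:heads}(a) and (c). Call $j$ \emph{fresh} if $\id(s_{j,D})=j$. In layer 3, position $i$ counts the fresh visitors of each $s$ on its path, which gives $\sigma_i(s)$. All these quantities are retained.

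\subsubsection{Inductive CTW layers}

We maintain the following invariant after stage $t=0,\dots,T$:
\begin{quote}
For each $s$ on its path with $\sigma_i(s)\le k^t$, position $i$ stores a multiple of $\eta$ that is within $(t+1)\eta\,\sigma_i(s)$ of $\ln p^w_{i,s}$.
\end{quote}
Nodes of size one have $p^w=p^e$, so the FF part of layer 3 completes stage $0$.

Fix $t\ge1$ and put $\tau=k^{t-1}$. A node is heavy at time $i$ if its size then exceeds $\tau$. Nodes of depth $D$ are never heavy. Let $d_i$ be the least depth with $\sigma_i(s_{i,d_i})\le k\tau$, and put $s^*=s_{i,d_i}$. The subtree rooted at $s^*$ has fewer than $k$ heavy nodes at each depth.

Call $j$ a \emph{witness} if it is fresh and $\sigma_j(s_{j,l})=\tau+1$ for some $l$. These nodes $s_{j,l}$ are exactly the nodes that become heavy at time $j$. Sizes are nonincreasing along a path, so their depths form an interval $I_j$. They are nested and have equal sizes, so they have the same visitors up to time $j$, and hence a common $\id$. Position $j$ can compute $I_j$ and this $\id$ after layer 3.

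Every witness $j\le i$ that visits $s^*$ makes heavy either an ancestor of $s^*$ or a node in its subtree. A node becomes heavy only once. Hence there are at most $kD$ such witnesses. Stage $t$ has three steps.

\emph{Ranking (layer $t+3$).} For each $l$, every position $j$ counts the witnesses $j'\le j$ that visit $s_{j,l}$. Call this number $\rk_{j,l}$.

\emph{Listing (layer $t+4$).} Head $y\in[kD]$ applies Lemma~\ref{lem:heads}(b) with
\[
\Delta(i,j)=\I_{j\text{ is not a witness}}+\sum_{l=0}^D\I_{l=d_i}\Big[\big(\id(s_{i,l})-\id(s_{j,l})\big)^2+(y-\rk_{j,l})^2\Big]
\]
for $j\ge1$. This is bilinear in $O(D)$ stored features, which all the heads share. Its only possible match is the $y$-th witness that visits $s^*$. The head returns the endpoints of $I_j$ and the common $\id$. After discarding depths less than $d_i$, position $i$ has the depth and $\id$ of every heavy node in the subtree of $s^*$.

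\emph{Evaluation (layer $t+5$).} Reserve $kA$ heads for each depth $l<D$. For each listed node $s$ of depth $l$ and each $a\in\cA$, one head finds the last $j\le i$ with $\id(s_{j,l})=\id(s)$ and $x_{j-l-1}=a$. This is the last visitor of $sa$. The head returns $\id(sa)$, the counts $\mathbf n_{j,sa}$, and the stored estimate of $\ln p^w_{j,sa}$ if there is one. An unvisited child has zero counts and $\ln p^w=0$.

No position in $(j,i]$ visits $sa$, so its counts, size, and $p^w$ are the same at times $j$ and $i$. If $sa$ is light, the invariant for stage $t-1$ supplies its estimate. If it is heavy, its $\id$ locates it in the list. The FF layer thus knows the tree of heavy nodes, their exact counts (by summing over children), and estimates at their light children. It applies \eqref{eq:ctw} from the bottom up, rounds the results on the path of $i$, and keeps the old estimates at light nodes.

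The map $(y_a)_a\mapsto\ln\big(\lambda p^e+(1-\lambda)\exp\sum_ay_a\big)$ has partial derivatives in $[0,1]$. Before rounding, the error at a heavy node $s$ is therefore at most the sum of the errors at the maximal light nodes below it. Their sizes sum to $\sigma_i(s)$, so this error is at most $t\eta\sigma_i(s)$. Rounding adds at most $\eta$, which proves the invariant.

Ranking and listing do not use the estimates, so the steps of three consecutive stages can share a layer. Ranks and lists are erased after use. Each layer has $O(kAD)$ heads with $O(A)$ output coordinates each, and the state has $O(kA^2D)$ coordinates.

\subsubsection{Readout layer}

After layer $T+5$, the invariant covers every node on every path, since $k^T\ge M$. Let $s_l=s_{n+1,l}$. In layer $T+6$, for each $l<D$ and $a\in\cA$, position $n$ finds the last visitor of $s_la$ by string matching, and retrieves its counts and estimate. This gives the exact counts at $s_0,\dots,s_D$. It also gives each $S_l=\sum_a\ln p^w_{n,s_la}$ to within $(T+1)\eta N\le\varepsilon/D$. Now
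\[
\frac{\lambda}{r(s_l)}=\frac{\lambda p^e_{n,s_l}}{\lambda p^e_{n,s_l}+(1-\lambda)e^{S_l}},
\]
and the logarithms of this quantity and of its complement are $1$-Lipschitz in $S_l$. Expanding \eqref{eq:predict} writes $P_{\CTW}(a)$ as a sum of positive terms, each with at most $D$ such factors. The computed probabilities are thus within a factor $e^{\varepsilon}$ of the true ones. They sum to one, and the FF layer outputs their logarithms as logits. With hard attention and no rounding, all the errors vanish. \qed

\subsection{The Lower Bound for Causal Attention: Proof of Theorem \ref{thm:tree}}\label{app:tree}

Let all bits of $z$ be independent and uniform. Set
\[
K=16L^2,\qquad U=4KQLB,\qquad G=2F^{L+1},
\]
and choose a prime $q$ with $K<q\le2K$. We have $1\le\ln G\le3L\ln F$ and $8K^2U=2^{17}L^7QB$. It therefore suffices to derive a contradiction from
\begin{equation}\label{eq:assume}
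F\ge8K^2U\ln G .
\end{equation}

\subsubsection{Tests and traces}

For $0\le j\le L$, let $\mathcal P_j$ be the set of positions in $X_{L+1}\cdots X_{j+1}$. By causality, their states depend only on $z_{>j}$. A \emph{$j$-condition} is an event of the form
\[
\sum_{i\in\mathcal P_j}\phi_i\big(h_i^{(\ell)}\big)>t,\qquad 1\le\ell\le L-j,
\]
with arbitrary real functions $\phi_i$ and an arbitrary threshold $t$. There are finitely many inputs, so weak inequalities can also be written in this form. A \emph{$j$-test} is an intersection of at most $UF^j$ such conditions. The only $L$-test is the sure event.

The \emph{trace} $\tr_j$ is the list of quantized head outputs at the positions of $X_j$ in layers $1,\dots,L-j$. Together with $z_j$, it determines the states $h^{(\ell)}$ in $X_j$ for all $\ell\le L-j+1$.

\begin{lemma}\label{lem:trace}
Fix at most $2K$ values of $z_j$ (for $j=0$, take the single block $X_0$). The joint value of the corresponding traces partitions the values of $z_{>j}$ into at most $e^{UF^j}$ sets, each of which is a $j$-test.
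\end{lemma}

\begin{proof}
Each trace has at most $QF^jLB$ bits, which bounds the number of sets. Fix $z_j$ and a candidate trace, and compute from them the candidate states in $X_j$. By induction on the layer, the true trace equals the candidate if and only if the following holds: every head output, computed from the candidate states in $X_j$ and the true states in $\mathcal P_j$, is quantized to its candidate value.

The quantizer is monotone, so this requires each output coordinate to lie in an interval. After multiplying by the positive softmax denominator, each endpoint gives one $j$-condition, since the query and all terms from $X_j$ are constants. In total there are at most $2K\cdot2QF^jLB=UF^j$ conditions.
\end{proof}

\begin{lemma}\label{lem:split}
For $j<L$, the indicator of a $j$-test equals $G^{UF^j}$ times a convex combination of products $f(z_{>j+1})\,f'(z_{j+1},\tr_{j+1})$, where $f$ and $f'$ take values in $[-1,1]$.
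\end{lemma}

\begin{proof}
Split the sum in a $j$-condition between $\mathcal P_{j+1}$ and $X_{j+1}$. The condition becomes $\Phi(z_{>j+1})>\Phi'(z_{j+1},\tr_{j+1})$ for some real functions $\Phi,\Phi'$. Let $u\ge1$ be the rank of the value of $\Phi$ among its possible values, in increasing order. Let $v$ be the number of those values that are at most $\Phi'$. The condition says $u>v$. The input $z$ has fewer than $G$ bits, so $u$ and $v$ are $G$-bit integers.

We use the standard decomposition by the first differing bit. Number the bits from the most significant, and let $\psi$ assign independent uniform signs to binary strings. Then
\[
\I_{u>v}=\sum_{d=1}^{G}\E_\psi\big[\,u_d\,\psi(u_{<d})\cdot(1-v_d)\,\psi(v_{<d})\,\big].
\]
This is $G$ times a convex combination of products of the required form. Multiply these identities over the conditions of the test. If there are fewer than $UF^j$ conditions, scale $f$ down.
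\end{proof}

\subsubsection{The correlation bound}

Put $Y_w=1$ for $w\in[F]^{L+1}$. For $w\in[F]^j$ with $j\le L$, put
\[
Y_w=\sum_{a\in[F]}\big(\theta_{j+1}+z_{j+1}(wa)\big)Y_{wa}.
\]
Then $Y_w$ depends only on $z_{>j}$, and $Y_{()}=Y$. For $\xi:[F]^j\to\mathbb Z$, define
\[
\chi_\xi=\exp\Big(\frac{2\pi\mathrm i}{q}\sum_{w\in[F]^j}\xi(w)Y_w\Big).
\]
Call $\xi$ \emph{dense} if at least $(1-\frac1{2L})^jF^j$ of its values are not divisible by $q$. For $j\le L$, this number is at least $F^j/2$.

\begin{lemma}\label{lem:corr}
Assume \eqref{eq:assume}. For $0\le j\le L$, every $j$-test $\mathcal E$, and every dense $\xi:[F]^j\to\mathbb Z$,
\[
|\E[\I_{\mathcal E}\chi_\xi]|\le\exp\big(-F^{j+1}/(4K^2)\big).
\]
\end{lemma}

\begin{proof}
We use downward induction on $j$. For $j=L$, the event is sure and the expectation factors over the bits of $z_{L+1}$. At least $F^{L+1}/2$ of the factors have modulus at most $\cos(\pi/q)\le e^{-\pi^2/(2q^2)}$. Since $q\le2K$, the bound follows.

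Let $j<L$ and write $y=z_{>j+1}$. By Lemma~\ref{lem:split}, there are $f,f'$ with
\begin{equation}\label{eq:step}
|\E[\I_{\mathcal E}\chi_\xi]|\le G^{UF^j}\,|\E[ff'\chi_\xi]| .
\end{equation}
Let $z^1,\dots,z^{2K}$ be independent copies of $z_{j+1}$. By H\"older's inequality and $|f|\le1$,
\begin{equation}\label{eq:holder}
|\E[ff'\chi_\xi]|^{2K}\le\E_y\big|\E_{z_{j+1}}[f'\chi_\xi]\big|^{2K}
=\E_{z^1,\dots,z^{2K}}\,\E_y\Big[\chi_{\xi'}\prod_{d=1}^{2K}f'\big(z^d,\tr_{j+1}(y,z^d)\big)\Big].
\end{equation}
Here the terms containing $\theta_{j+1}$ have cancelled, and
\[
\xi'(wa)=\xi(w)\Big(\sum_{d\le K}z^d(wa)-\sum_{d>K}z^d(wa)\Big).
\]

The differences in parentheses are independent for different $wa$, and have absolute value less than $q$. Each is zero with probability $\binom{2K}{K}4^{-K}\le K^{-1/2}=1/(4L)$. Consider the strings $wa$ with $q\nmid\xi(w)$, of which there are at least $F^{j+1}/2$. Since $q$ is prime, $\xi'$ is dense unless the difference vanishes on more than a fraction $1/(2L)$ of them. By Hoeffding's inequality, this has probability at most $e^{-F^{j+1}/K}$.

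Now fix $z^1,\dots,z^{2K}$ for which $\xi'$ is dense. By Lemma~\ref{lem:trace}, the product in \eqref{eq:holder} is constant on each set of a partition into at most $e^{UF^{j+1}}$ $(j+1)$-tests. By the induction hypothesis and \eqref{eq:assume}, the inner expectation has modulus at most
\[
\exp\big(UF^{j+1}-F^{j+2}/(4K^2)\big)\le e^{-F^{j+1}/K}.
\]
Hence \eqref{eq:holder} is at most $2e^{-F^{j+1}/K}$. Substituting in \eqref{eq:step} gives
\[
|\E[\I_{\mathcal E}\chi_\xi]|\le\exp\Big(UF^j\ln G+1-\frac{F^{j+1}}{2K^2}\Big)\le\exp\Big(-\frac{F^{j+1}}{4K^2}\Big),
\]
because \eqref{eq:assume} implies $F^{j+1}/(4K^2)\ge2UF^j\ln G\ge UF^j\ln G+1$.
\end{proof}

To finish the proof of Theorem~\ref{thm:tree}, let $\hat Y$ be the transformer's estimate. It is a function of $\tr_0$. Apply Lemmas~\ref{lem:trace} and~\ref{lem:corr} with $j=0$ and $\xi=1$:
\[
\big|\E\exp\big(2\pi\mathrm i(Y-\hat Y)/q\big)\big|\le e^{U-F/(4K^2)}\le e^{-U}<\tfrac12 .
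\]
But $|Y-\hat Y|\le1$ and $q\ge17$, so the real part of this expectation is at least $\cos(2\pi/17)>\frac12$. This contradicts \eqref{eq:assume}. \qed

\subsection{The Embedding: Proof of Theorem \ref{thm:embed}}\label{app:embed}

Let $m=C_*D$, where $C_*$ is a large multiple of $8$. The constants $c_1,C_1,C_2,C_3$ below, and those in the relations $\asymp$, do not depend on $m$, $H$, or $z$. We choose $C_*$ after them, and the constant $C$ of the theorem last. Note that $H\le D$.

\subsubsection{Writing a tree into a prompt}

For a binary string $u=u_1\cdots u_d$, let $\iota(u)$ be the node $011\,0u_1\,0u_2\cdots0u_d$. A \emph{record} with \emph{address} $u$ and \emph{label} $y\in\{0,1\}$ is the following string, in time order:
\[
0^D\ u_d0\ \cdots\ u_10\ 110\ y .
\]
Our prompts consist of the initial context $0^D$, a list of records, and a \emph{query}, which is a record without its label. The addresses are the leaves of a finite tree, called the \emph{address tree}, and they will satisfy $|\iota(u)|\le D$.

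Two consecutive ones occur only in the marker $110$. The visitors of the node $011$ are therefore exactly the label positions. A label with address $u$ has context $\iota(u)0\cdots0$. Consequently, for each vertex $u$ of the address tree, the counts at $\iota(u)$ are those of the labels at or below $u$, in whatever order the records appear.

Put $\rho(u)=r(\iota(u))$, $\kappa_u=\kappa(\iota(u)0)$, and $\mu=1-(1-\lambda)^2$. At leaves and at absent children, $\rho=1$. For an internal vertex $u$, the only visited child of $\iota(u)$ is $\iota(u)0$. Applying \eqref{eq:ratio} twice gives
\begin{equation}\label{eq:rho}
\rho(u)=\mu+\ex(u),\qquad \ex(u):=(1-\mu)\,\kappa_u\,\rho(u0)\rho(u1).
\end{equation}
We call $\ex(u)$ the \emph{excess} of $u$. Similarly, if the query passes through $u$ and its child $ua$, two steps of \eqref{eq:predict} show that the prediction at $\iota(u)$ is a mixture. It gives weight $\mu/\rho(u)$ to $\mathbf p_{\iota(u)}$ and the remaining weight to the prediction at $\iota(ua)$.

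\subsubsection{Two estimates}

Write $p^e(n_0,n_1)$ for the value of $p^e$ with $n_0$ zeros and $n_1$ ones. A vertex is \emph{balanced of weight $t$} if it has $t$ labels of each kind. Stirling's formula gives $p^e(t,t)\asymp4^{-t}t^{-\nu}$ for $t\ge1$, where $\nu=\frac12+\sum_{a\notin\{0,1\}}\alpha(a)$. If the children of $u$ are balanced of weights $t_0,t_1\ge1$, it follows that
\begin{equation}\label{eq:balanced}
\kappa_u\asymp\min\{t_0,t_1\}^{-\nu}.
\end{equation}

For any node $s$ with $|s|<D$, we also have at time $n$
\begin{equation}\label{eq:crude}
\kappa(s)\ge(n+2)^{-O(1)} .
\end{equation}
To see this, multiply $p^e_{n,s}$ by the multinomial coefficient of $\mathbf n_{n,s}$. The result is a Dirichlet-multinomial probability, so it is at most $1$. It is at least $(n+2)^{-O(1)}$, because $\Gamma(t+a)/t!\asymp(t+1)^{a-1}$ for fixed $a>0$. Apply the lower bound to the children and the upper bound to $s$. The product of the children's multinomial coefficients is at most that of $s$, and \eqref{eq:crude} follows.

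\subsubsection{Dials and tuners}

A \emph{dial} is a vertex with two leaf children, whose label counts are $(i,m-i)$ and $(m-i,i)$. The integer $i\in[m/2,3m/4]$ is its \emph{setting}. At every setting the dial is balanced of weight $m$, so its setting does not affect the counts at any ancestor in the address tree.

At the lowest setting, the dial has $\kappa_u\asymp m^{-\nu}$ by \eqref{eq:balanced}. Raising $i$ to $i+1$ multiplies $\kappa_u$ by
\[
\prod_{a\in\{0,1\}}\frac{i+\alpha(a)}{m-i-1+\alpha(a)}\in[1,9].
\]
For large $m$, this factor is at least $2$ in each of the last $m/8$ steps. Hence the value $\rho$ of a dial increases from at most $1$ to at least $2^{m/9}$, by factors of at most $9$.

A \emph{tuner over $u$} is a vertex whose children are $u$ and a dial. Suppose $u$ is balanced of weight at least $m$, and $\rho(u)$ is bounded by a constant independent of $m$. By \eqref{eq:rho} and \eqref{eq:balanced}, the excess of the tuner is $\asymp m^{-\nu}$ times the value of its dial. For large $m$, it therefore runs from at most $1$ to at least $2^{m/10}$, by factors of at most $9$. Thus:
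\begin{equation}\label{eq:tune}
\text{for every }t\in[1,2^{m/10}]\text{, some setting gives the tuner an excess in }[t,9t].
\end{equation}

\subsubsection{The address tree}

A \emph{source} is the top of a chain of $J$ one-child vertices above a dial, with $J$ chosen below. Fix two settings of this dial, \emph{off} and \emph{on}, with values in $[2,18]$ and $[20,180]$ respectively. By \eqref{eq:rho}, each vertex of the chain multiplies $\rho-1$ by $1-\mu$. An off source thus has $\rho\in[1,18]$. Turning it on multiplies $\rho$ by $e^\delta$, where $\delta\asymp(1-\mu)^J$.

A \emph{fork of height $0$} is a source. A tuner over a fork is a \emph{switch}, and a tuner over a switch is a \emph{booster}. A \emph{fork of height $h+1$} has two children, each a booster over a switch over a fork of height $h$. The switches will carry the input bits, and the boosters will offset the small factor \eqref{eq:balanced}. All these vertices are balanced. The weight $m_h$ of a fork of height $h$ satisfies $m_0=m$ and $m_{h+1}=2(m_h+2m)$, so $m_h\le5m2^h$.

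Take one fork of height $H$, called the \emph{top}, and say that its forks of height $h$ are at \emph{level} $H-h$. Forks at the levels $j(g+1)-1$, $1\le j\le L$, are \emph{free}. Each free fork carries a bit. Its left and right switches are set to (high, low) if the bit is $1$, and to (low, high) if it is $0$. Every other fork of positive height has both switches low.

We define these settings by induction on $h$, with all sources off. The induction hypothesis is that all forks of height $h$ have the same value $\rho$, which is independent of the bits and bounded by a constant independent of $h$ and $m$. It holds for $h=0$.

By \eqref{eq:tune}, a switch over a fork of height $h$ has a \emph{low} setting with excess in $[1,9]$ and a \emph{high} setting with excess in $[10,90]$. Put $t_h=(m_h+2m)^{\nu/2}$, which is at most $2^{m/10}$ when $C_*$ is large. Give all the boosters at this height one common setting, chosen so that their excess lies in $[t_h,9t_h]$ when the switch is low. For either switch setting, the booster then has $\rho\in[t_h,811t_h]$. A fork $u$ of height $h+1$ has $\kappa_u\asymp t_h^{-2}$ by \eqref{eq:balanced}, and so
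\begin{equation}\label{eq:fork}
\ex(u)\asymp1 .
\end{equation}
The constants here do not depend on the bound at height $h$. Flipping the bit of a free fork only exchanges the two factors $\rho(u0),\rho(u1)$ in \eqref{eq:rho}. This completes the induction.

Call a fork \emph{live} if its path from the top goes left at every free fork above it. For $1\le j\le L+1$, index the live forks at level $j(g+1)-1$ by $w\in[F]^j$, so that prefixes correspond to ancestors. For $j\le L$, give fork $w$ the bit $z_j(w)$. For $j=L+1$, fork $w$ is a source, and we turn it on if $z_{L+1}(w)=1$. All other bits are $0$ and all other sources are off.

\subsubsection{The value at the top}

Let $\varphi(t)$ be the value of $\ln\rho(\mathrm{top})$ given by \eqref{eq:rho} when each on source is assigned $e^t$ times its off value. The actual value is $\varphi(\delta)$, and $\varphi(0)$ does not depend on $z$.

By \eqref{eq:rho}, the derivative of $\ln\rho(u)$ with respect to $\ln\rho(ua)$ is $\beta(u)=\ex(u)/(\mu+\ex(u))$. At $t=0$, the derivative from a fork of height $h+1$ to a fork of height $h$ below it is therefore
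\[
\gamma_{h,y}=\beta(\text{fork})\,\beta(\text{booster})\,\beta(\text{switch}),
\]
where $y=0$ if the intervening switch is low and $y=1$ if it is high. It depends only on $h$ and $y$. All three factors are bounded below, by \eqref{eq:fork} and the choice of settings. The first does not depend on $y$, the second increases with $y$, and the third increases by at least $\frac{10}{10+\mu}-\frac9{9+\mu}$. Hence, for some $c_1\in(0,1)$,
\[
\gamma_{h,0}\ge c_1,\qquad\gamma_{h,1}-\gamma_{h,0}\ge c_1 .
\]

If the $j$-th free level has height $h+1$, put $\theta_j=\gamma_{h,0}/(\gamma_{h,1}-\gamma_{h,0})$, so that $\gamma_{h,y}=(\gamma_{h,1}-\gamma_{h,0})(\theta_j+y)$. Put $\theta_{L+1}=0$. Summing the chain rule over the on sources gives
\[
\varphi'(0)=\bar\gamma\,Y(z).
\]
Here $\bar\gamma\ge c_1^H$ is the product of $\gamma_{h,1}-\gamma_{h,0}$ over the free levels and of $\gamma_{h,0}$ over the other levels above the sources. It does not depend on $z$.

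The function $e^{\varphi(t)}$ is a polynomial in $e^t$ with nonnegative coefficients and degree at most $2^H$. Thus $\varphi'(t)$ and $\varphi''(t)$ are the mean and variance of a distribution on $[0,2^H]$. Choose $J=C_1H$, with $C_1$ an integer large enough that $\delta4^H\le c_1^H/4$. Then $\delta\bar\gamma\ge2^{-C_2H}$ for some $C_2$, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
0\le\varphi(\delta)-\varphi(0)\le1,\qquad
\Big|\frac{\varphi(\delta)-\varphi(0)}{\delta\bar\gamma}-Y(z)\Big|\le\frac{\delta4^H}{\bar\gamma}\le\frac14 .
\end{equation}

\subsubsection{Reading the value from the prediction}

Add a vertex $v$ whose children are the top and a leaf $v'$. The leaf has a constant number $n'$ of records, all labelled $0$, with $n'$ large enough that $\mathbf p_{\iota(v')}(0)\ge0.9$. The root of the address tree has as its children $v$ and a dial at the highest setting. The query has address $v'$.

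The query has the same context as every visitor of $\iota(v')$, so the prediction at $\iota(v')$ is $\mathbf p_{\iota(v')}$. The prediction of the symbol $0$ at $\iota(v)$ is therefore $\Psi(\varphi(\delta))$, where
\[
\Psi(y)=\mathbf p_{\iota(v')}(0)-\frac{\mu\,\big(\mathbf p_{\iota(v')}(0)-\mathbf p_{\iota(v)}(0)\big)}{\mu+(1-\mu)\kappa_ve^y}.
\]
The function $\Psi$ does not depend on $z$. For large $m$ we have $\mathbf p_{\iota(v)}(0)\le0.6$ and
\[
\kappa_v=p^e(n',0)\,\frac{p^e(m_H,m_H)}{p^e(m_H+n',m_H)}\asymp1 .
\]
Also $e^{\varphi(0)}\asymp1$ by \eqref{eq:fork}. Hence $\Psi'$ is bounded below by a positive constant on $[\varphi(0),\varphi(0)+1]$. For some $C_3$, any number within $2\cdot2^{-C_3H}$ of $\Psi(\varphi(\delta))$ thus determines $\varphi(\delta)$ to within $\delta\bar\gamma/2$. By \eqref{eq:taylor}, it determines $Y(z)$ to within $1$.

It remains to control the five proper ancestors of $\iota(v)$, some of which are also visited by positions that are not labels. There are $O(m2^H)$ records, each of length at most $2D+1$, so $n=O(mD2^H)$. Each such ancestor $s$ lies at most five steps above the node of the root's dial, where $r\ge2^{m/9}$. By \eqref{eq:ratio}, \eqref{eq:crude}, and $r\ge\lambda$, we get $r(s)\ge(n+2)^{-O(1)}2^{m/9}$. Then \eqref{eq:predict} gives
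\[
\big|P_{\CTW}(0\mid X(z))-\Psi(\varphi(\delta))\big|\le\sum_s\frac{\lambda}{r(s)}\le(n+2)^{O(1)}2^{-m/9}\le2^{-C_3H},
\]
where the last step holds for large $C_*$, because $H\le D=m/C_*$.

Finally, we order the records. For $1\le j\le L$, block $X_j$ holds the records of the two switch dials of each live fork indexed by $[F]^j$, which is $4m$ records per bit. Block $X_0$ is the query. Block $X_{L+1}$ holds the initial context and all remaining records, and it depends only on $z_{L+1}$. Only labels vary with $z$, so the blocks have fixed lengths. This is a $Q$-encoding with $Q=4m(2D+1)=O(D^2)$. Addresses have length at most $3H+J+3=O(H)$, and $n=O(D^22^H)$. For large $C\ge C_3$, the hypotheses therefore ensure $|\iota(u)|\le D$ and $n\le N$. \qed

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:tight}}\label{app:finish}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
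Take $C$ from Theorem~\ref{thm:embed} and set $c=2^{-21}C^{-2}$. Let $g$ be the largest integer with $2^{(L+1)(g+1)}\le R/C$, and put $F=2^g$. Then $F\ge R^{1/(L+1)}/(4C)$. If $g\le0$, the claimed bound is at most $1$, and there is nothing to prove.

Otherwise, $H=(L+1)(g+1)-1$ satisfies $2^H\le R/C$. By the definition of $R$, we have $D\ge CH$, $N\ge CD^22^H$, and $\varepsilon\le2^{-CH}$. Two probabilities differ by no more than their logarithms do. By Theorem~\ref{thm:embed}, the output of an $\varepsilon$-accurate transformer thus determines $Y(z)$ to within $1$. Since $L\le D$, $\ln F\le D$, and $Q\le CD^2$, Theorem~\ref{thm:tree} gives $F\le2^{19}CD^{11}B$. This is the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
(a) Apply Theorem~\ref{thm:upper} with $k=\lceil\sqrt B\rceil$. The bandwidth is $O(\sqrt B\,D\log(ND))$, which is at most $B$ for large $C$, and the depth is $O(1+\log M/\log B)$. For the lower bound, if $N<D^3$ then $\log M/\log B=O(1)$, and $L\ge1$ suffices. If $N\ge D^3$, then $R\ge M^{c'}$ for some constant $c'>0$. Theorem~\ref{thm:lower} gives $(L+1)\log(BD^{11}/c)\ge c'\log M$, and $\log(BD^{11}/c)=O(\log B)$.

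(b) For $C\ge1/c$ we have $R=N/D^2$, and Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:upper} with $k=\lceil N^{1/(L-6)}\rceil$ and $b=O(D)$, adding idle layers if necessary.
\end{proof}

\end{document}
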